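\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\F}{\mathbb F}
\newcommand{\Ex}{\mathbb E}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\Span}{span}

\title{A randomized preconditioner under which Montgomery's block Lanczos heuristic is a theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $p$ agents and exact arithmetic, the cooperative (block) conjugate gradient method is expected to solve a symmetric system of size $n$ in about $n/p$ iterations. Over a finite field $\F_q$ the arithmetic is exact, but the $p\times p$ pivot matrices are often singular. Montgomery's block Lanczos method copes with this, and its analysis has rested since 1995 on a heuristic that treats the pivots as random. We prove the heuristic for the method with a random start and a random preconditioner of nearly linear cost. The result covers every finite field and every symmetric matrix, with one diagonal entry appended if $q$ is even and the diagonal is zero. For rank $r$ and large $p\ge\log_q r$, the method succeeds with high probability in about $r/(p-\gamma_q)$ iterations, where $\gamma_2=0.764\ldots$ The main step is a reduction from the worst case to the average case: when eigenvalue multiplicities are bounded, a random perturbation of bounded rank makes a self-adjoint operator nearly uniformly distributed up to isometry.
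\end{abstract}

\section{Introduction}

Several agents that share their search directions can solve a symmetric linear system $Ax=b$ in fewer iterations than one agent working alone. This is the principle of O'Leary's block conjugate gradient method \cite{OL80} and of the cooperative method of Bhaya, Bliman, Niedu and Pazos \cite{BBNP12}. The complexity estimate of \cite{BBNP12} counts $n/p$ iterations for $p$ agents. It relies on exact arithmetic and on a genericity statement, according to which the block of directions keeps full rank for almost every start. If the rank drops, agents are removed.

Over a finite field, exact arithmetic costs nothing extra, and large symmetric systems over $\F_2$ are solved in this way in integer factorization. Here genericity is the difficulty. A random symmetric pivot over $\F_2$ is singular at least half of the time, so removing agents soon leaves none. Coppersmith \cite{Cop93} and Montgomery \cite{Mon95} found remedies. In Montgomery's method, an agent that cannot be used waits for one iteration and then has priority. Assuming that the pivots behave like random symmetric matrices, he predicted about $n/(p-0.764)$ iterations. The method was used in record factorizations until 2005, and Thom\'e's account of it \cite{Tho16} still gives its justification as heuristic.

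The rigorous results known to us concern other algorithms. Eberly and Kaltofen \cite{EK97} treat scalar Lanczos methods over large fields. The small-field block Lanczos algorithms of Eberly and Hovinen \cite{Ebe04,HE05} are two-sided, as is the block Wiedemann algorithm analyzed by Kaltofen \cite{Kal95} and Villard \cite{Vil97}. These analyses use independent random blocks on the left and on the right. In Montgomery's method one block appears on both sides, and the subspace constructed depends on all previous pivots.

This paper proves Montgomery's prediction for the preconditioned form of his method. Let $A\in\F_q^{n\times n}$ be symmetric of rank $r$, with a nonzero diagonal entry if $q$ is even. We construct a random preconditioner that depends on $A$ only through its diagonal and costs $O(n\log n\log(n/\varepsilon))$ expected operations per application. With it, and with uniformly random initial directions, the method solves any consistent system $Ax=b$ except with probability
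\[
\varepsilon+O\Big(\frac rp\,q^{-p}+q^{3-p/2}\Big).
\]
The number of iterations is concentrated at
\begin{equation}\label{gamma}
\frac r{p-\gamma_q},\qquad \gamma_q\doteq\sum_{i\ge1}\frac1{q^i+1}.
\end{equation}
Conversely, breakdown is likely when $p$ and $rq^{-p}/p$ are both large. Some hypothesis or preconditioning is needed for such a count, since for $A=I$ the unpreconditioned directions never leave their initial span.

The proof shows that, up to a change of coordinates, the cheap preconditioner has nearly the law of a dense uniformly random symmetric matrix. It therefore transfers average-case analyses to every input, for any method that commutes with isometries. When the eigenvalues of $A$ have bounded geometric multiplicity, a perturbation of the identity of rank independent of $n$ suffices. This is a symmetric, statistical counterpart of pole assignment by feedback \cite{Won67}; random low-rank perturbations were used to control invariant factors in \cite{Vil00}. The key estimate counts linear subspaces on an intersection of two quadrics. For smooth intersections, the varieties of such subspaces are studied in \cite{Rei72,CVX17,Bel24}, in the last two works by Fourier transform. The intersections arising here are singular, and we count directly with Gauss sums.

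Section \ref{se2} recalls the algorithm. Section \ref{se3} states and analyzes the preconditioner, first in odd characteristic and then in general. Section \ref{se4} derives the iteration count and the required number of agents. Section \ref{se5} discusses what remains open.

\paragraph{Notation}
We write $\F=\F_q$, $\bar\F$ for its algebraic closure, and $\psi$ for a nontrivial additive character. All implied constants are absolute. Distances between laws are in total variation. Put
\[
\varphi_j\doteq\prod_{i=1}^j(1-q^{-i})\in(\tfrac14,1],\qquad g_j\doteq|GL_j(\F)|=q^{j^2}\varphi_j .
\]
Throughout, $n\ge2$, the matrix $A\in\F^{n\times n}$ is symmetric of rank $r$, and $b$ lies in its range. \emph{If $q$ is even, we assume that $A$ has a nonzero diagonal entry.} Otherwise one replaces $A$ by $A\oplus[1]$ and $b$ by $(b,0)$.

The space $E\doteq\F^n/\ker A$ carries the nondegenerate form $\ip xy\doteq x\T Ay$. A symmetric matrix $M$ defines a second form on $E$, namely $H_M(x,y)\doteq x\T AMAy=\ip x{MAy}$. For even $q$, let $a\in\F^n$ be given by $a_i^2=A_{ii}$. Then $\ip xx=(a\T x)^2$, so $a\perp\ker A$ and $a=A\chi$ for a unique nonzero $\chi\in E$. This \emph{characteristic vector} is determined by the identity $\ip xx=\ip\chi x^2$, and so is fixed by every isometry of $E$.

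\section{The Block Lanczos Method}\label{se2}

Column $j$ of $X_k\in\F^{n\times p}$ is the estimate of agent $j$, and column $j$ of $D_k\in\F^{n\times p}$ is its direction. Each column of $D_k$ is called \emph{fresh} or \emph{held}.

\paragraph{Algorithm 1.}
Given $X_0$, $D_0$ and a symmetric preconditioner $M$, declare all columns of $D_0$ fresh and put $N_{-1}=N_{-2}=0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Compute $T_k:=D_k\T AD_k$. If $T_k=0$, return $X_k$.
\item Scan the rows of $T_k$, those of held columns first, and greedily choose a set $S_k$ indexing a basis of the row space. Let $W_k$ consist of the columns of $D_k$ with index in $S_k$.
\item Put $N_k:=W_k(W_k\T AW_k)^{-1}W_k\T$ and $X_{k+1}:=X_k-N_k(AX_k-b\mathbf 1\T)$.
\item Obtain $Y_k$ from $D_k$ by replacing each column $d$ with index in $S_k$ by $MAd$.
\item Put $D_{k+1}:=Y_k-(N_k+N_{k-1}+N_{k-2})AY_k$. Its columns with index in $S_k$ are fresh, and the others are held.
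\end{enumerate}

For $M=I$, this is Montgomery's recurrence. The inverse in step 3 exists because a row basis of a symmetric matrix indexes an invertible principal submatrix. Subject to the stated priority, the scanning order may be any function of $T_0,\dots,T_k$. The $N_k$ are kept in factored form. For $p\le n$, an iteration then takes $p$ products with $A$, at most $p$ products with $M$, and $O(np^2)$ other operations, and stores $O(p)$ vectors.

From now on directions are regarded as elements of $E$. Let $E_k$ be the orthogonal complement of $W_0,\dots,W_{k-1}$ in $E$, and let $r_k\doteq\dim E_k$. A \emph{breakdown} occurs at iteration $k$ if some nonzero vector in the span of the held columns is orthogonal to all columns of $D_k$. When the held columns are independent, this says that they cannot all be selected, which is Montgomery's failure condition. A run is \emph{regular} if it reaches $r_K=0$ without breakdown; $K$ denotes the first such index.

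\begin{thm}[Properties of Algorithm 1, after \cite{Mon95}]\label{thAlg}
As long as no breakdown occurs:
\begin{itemize}
\item the $W_k$ are mutually orthogonal, and $D_{k+1}$ is the orthogonal projection of $Y_k$ on $E_{k+1}$;
\item the held columns of $D_{k+1}$ span the radical of $\Span D_k$.
\end{itemize}
A regular run returns $X_K$, every column of which solves $Ax=b$, and $\sum_{k<K}|S_k|=r$. If $X_0$ is uniform and independent of $(M,D_0)$, then, given a regular run, these columns are independent uniformly distributed solutions.
\end{thm}

\begin{proof}
We argue by induction. Since $|S_k|=\rank T_k$, the space $\Span W_k$ is a complement of the radical in $\Span D_k$, which gives the second point. Without breakdown, the selected held columns span all the held columns. Hence $\Span D_{i+1}\subset\Span[W_{i+1},W_{i+2}]$, and the columns of $MAW_i$ lie in $\Span[W_0,\dots,W_{i+2}]$. As $MA$ is self-adjoint, $Y_k$ is orthogonal to $W_i$ for $i\le k-3$, which gives the first point.

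If $T_k=0$ while $r_k>0$, no further progress is possible, so a regular run stops exactly at $K$. Let $Ax^*=b$. Then $X_K-x^*\mathbf1\T=(I-\sum_{k<K}N_kA)(X_0-x^*\mathbf1\T)$, and the first factor is a projector onto $\ker A$ that does not depend on $X_0$.
\end{proof}

We shall use three elementary facts.
\begin{itemize}
\item[(F1)] A law $\mu$ on a finite vector space $\Omega$ is within $\frac12(|\Omega|\sum_x\mu(x)^2-1)^{1/2}$ of uniform. The quantity in parentheses is the sum of the squared moduli of the nontrivial Fourier coefficients of $\mu$.
\item[(F2)] If $Q$ is a polynomial of degree at most two whose quadratic part has a polar form of rank $s$, then $|\Ex\,\psi(Q(x))|^2\le q^{-s}$ for uniform $x$.
\item[(F3)] Take $f$ independent uniform vectors in $\F^s$. Let $\kappa$ be the dimension of their space of linear relations, and $d$ the codimension of their span. Then $\Ex[q^\kappa 1_{d\ge1}]\le2$.
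\end{itemize}
The first two are standard. In (F3), the case $f\le s$ follows from $\Ex q^\kappa\le1+q^{f-s}$. For $f>s$, use $\kappa=f-s+d$, $q^d1_{d\ge1}\le2(q^d-1)$ and $\Ex(q^d-1)\le q^{s-f}$.

\section{Statement and Analysis of the Randomized Preconditioner}\label{se3}

Let $\mathcal S$ be a linear space of bilinear forms that is stable under the isometries of a given nondegenerate form. A random $H\in\mathcal S$ is called \emph{$\eta$-generic in $\mathcal S$} if there is a random isometry $\Phi$, possibly depending on $H$, such that $H\circ\Phi\doteq H(\Phi\,\cdot,\Phi\,\cdot)$ is within $\eta$ of uniform on $\mathcal S$. A random symmetric matrix $M$ is called \emph{$\eta$-generic} if $H_M$ is $\eta$-generic in the space of all symmetric forms on $E$.

Fix a symmetric base matrix $B$ and put
\[
\nu(A,B)\doteq r-\min_{z\in\bar\F}\rank(ABA-zA).
\]
For $B=I$, this is the largest geometric multiplicity of an eigenvalue of $A$ acting on its range. Let $c\ge1$, and let $U,V\in\F^{n\times2c}$ be uniform. For odd $q$, define
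\begin{equation}\label{Modd}
M\doteq B+UV\T+VU\T .
\end{equation}
For even $q$, fix $u_0$ with $u_0\T a=1$, put $L\doteq I-au_0\T$, and let $a'\in\F^n$ satisfy $(a'_i)^2=B_{ii}$. Let $v,w\in\F^n$ be uniform, let $u$ be uniform subject to $u\T a=1$, and define
\begin{equation}\label{Meven}
M\doteq L\T\big(B+a'(a')\T+UV\T+VU\T\big)L+uw\T+wu\T+vv\T .
\end{equation}
All random choices are independent.

\begin{thm}[Genericity by a low-rank perturbation]\label{thGen}
The matrix $M$ satisfies $\rank(M-B)\le4c+6$, and it is $\eta$-generic with $\eta=O\big(q^{(\nu(A,B)+6-c)/2}\big)$.
\end{thm}

The bound does not depend on $n$. The matrix $M$ need not be invertible, and Algorithm 1 does not require this. The proof occupies the next three subsections.

\subsection{Random restriction of a pair of forms}\label{se31}

Call a form or matrix \emph{admissible} if it is symmetric ($q$ odd) or alternating ($q$ even). Put $\sigma=1$ in the first case and $\sigma=-1$ in the second. There are $q^{j^2+\sigma j}$ pairs of admissible $j\times j$ matrices. For an admissible pair $(G,H)$ with $G$ nondegenerate, the \emph{multiplicity} is $\max_{z\in\bar\F}\corank(H-zG)$.

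\begin{thm}[Random restrictions are uniform]\label{thRes}
Let $(G,H)$ be an admissible pair of size $m+c$, with $G$ nondegenerate and multiplicity at most $\nu$. Let $X$ be uniform among the $(m+c)\times m$ matrices of rank $m$. Then $(X\T GX,X\T HX)$ is within $O(q^{(\nu+1-c)/2})$ of a uniform admissible pair.
\end{thm}

Thus a pair is forgotten, characteristic polynomial included, after the removal of slightly more than $\nu$ random dimensions. The term $\nu$ is to be expected, since restriction lowers the corank of $H-zG$ by at most $c$.

\begin{proof}
We may assume $c\ge\nu+2$.

\medskip\noindent$\bullet$ [Reduction to a count.]
Put $N=2m+2c$, $\hat G=G\oplus(-G)$ and $\hat H=H\oplus(-H)$. Call $Z\in\F^{N\times j}$ \emph{isotropic} if $Z\T\hat GZ=Z\T\hat HZ=0$. Let $g_jy_j$ be the number of isotropic $N\times j$ matrices, and $g_jx_j$ the number of those of rank $j$.

If $X$ and $X'$ give the same restricted pair, stacking them gives an isotropic matrix of rank $m$. There are at least $q^{m(m+c)}(1-q^{-c})$ choices of $X$. So, for the law of the restricted pair, the quantity $|\Omega|\sum\mu(x)^2$ in (F1) is at most $(1-q^{-c})^{-2}q^{-m(2c-\sigma)}\varphi_mx_m$. It suffices to prove
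\begin{equation}\label{goal}
q^{-m(2c-\sigma)}\varphi_mx_m=1+O(q^{\nu+1-c}).
\end{equation}
M\"obius inversion over the kernel of $Z$ gives
\begin{equation}\label{mob}
x_m=\sum_{d=0}^m(-1)^d\,q^{d(d-1)/2-d(m-d)}\,\frac{y_{m-d}}{g_d}.
\end{equation}

For admissible $j\times j$ matrices, let $\Lambda\cdot S$ be $\frac12\operatorname{tr}(\Lambda S)$ if $q$ is odd, and $\sum_{i<l}\Lambda_{il}S_{il}$ if $q$ is even. This pairing is perfect, and $(C\Lambda C\T)\cdot S=\Lambda\cdot(C\T SC)$. For an admissible pair $\Lambda=(\Lambda_0,\Lambda_1)$ and uniform $Z\in\F^{N\times j}$, put
\[
\omega(\Lambda)\doteq\Ex\,\psi\big(\Lambda_0\cdot Z\T\hat GZ+\Lambda_1\cdot Z\T\hat HZ\big).
\]
This number depends only on the congruence class of $\Lambda$. Orthogonality of characters gives
\begin{equation}\label{four}
g_jy_j=q^{Nj-j^2-\sigma j}\sum_\Lambda\omega(\Lambda).
\end{equation}

\medskip\noindent$\bullet$ [Removal of the singular part.]
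Write $\Lambda(z)=\Lambda_0+z\Lambda_1$, and call a square pencil \emph{regular} if its determinant is a nonzero polynomial. We use Kronecker's theorem for admissible pairs (\cite{Wat76} for symmetric pairs, \cite{Sch76} for alternating pairs). It states that $\Lambda$ is congruent to a direct sum of a regular pencil and blocks $\left(\begin{smallmatrix}0&K_e\\K_e\T&0\end{smallmatrix}\right)$, $e\ge0$. Here $K_e$ is the $(e+1)\times e$ pencil with $z$ on the diagonal and $1$ on the subdiagonal. Hence, in a suitable basis,
\begin{equation}\label{flag}
\Lambda=\begin{pmatrix}0&0&P\\0&R&*\\P\T&*&*\end{pmatrix},\qquad\text{with block sizes }\alpha,\ t,\ \beta .
\end{equation}
The pencil $R$ is regular, and $P$ is \emph{injective}, meaning that $P_1$ and all $P(z)$, $z\in\bar\F$, have rank $\beta$.

The flag formed by the first block and the first two blocks is unique. Indeed, over $\F(z)$ the kernel of \eqref{flag} is $\ker P(z)\T$, placed in the first block. A constant vector $\xi\in\F^\alpha$ annihilating this kernel equals $P(z)\zeta(z)$ for some rational vector $\zeta$. Injectivity at finite points shows that $\zeta$ has no poles, and injectivity of $P_1$ then forces $\zeta=0$. So the first block is the smallest constant subspace containing the kernel of $\Lambda(z)$. The first two blocks form its common orthogonal for $\Lambda_0$ and $\Lambda_1$.

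Split $Z=[Z_1,Z_2,Z_3]$ according to \eqref{flag}. The argument of $\psi$ is affine in $Z_1$, and averaging over $Z_1$ imposes $\hat GZ_3P_0\T+\hat HZ_3P_1\T=0$. After triangularizing $\hat G^{-1}\hat H$ over $\bar\F$, this is a block triangular system with injective diagonal blocks $P(z)$. Thus $Z_3=0$, and
\begin{equation}\label{red}
\omega(\Lambda)=q^{-N\beta}\omega(R).
\end{equation}

The proportion of injective pencils among the $q^{2\alpha\beta}$ pencils of size $\alpha\times\beta$ is
\begin{equation}\label{w}
w_{\alpha,\beta}=\prod_{i=0}^{\beta-1}(1-q^{i-\alpha})(1-q^{i+1-\alpha}).
\end{equation}
The first factors give the probability that $P_1$ has rank $\beta$. Once $P_1$ is normalized to $\binom I0$, injectivity is the Hautus controllability condition for a system with $\beta$ states and $\alpha-\beta$ inputs. By \cite{KP89}, it holds with probability $\prod_{i=\alpha-\beta}^{\alpha-1}(1-q^{-i})$.

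\medskip\noindent$\bullet$ [An exact formula.]
Put $\rho_t\doteq g_t^{-1}\sum_R\omega(R)$, the sum being over regular admissible pencils of size $t$; thus $\rho_0=1$. There are $g_j/(g_\alpha g_tg_\beta q^{\alpha t+\alpha\beta+t\beta})$ flags with given block sizes, and $q^{2t\beta+\beta^2+\sigma\beta}$ choices for the starred blocks. Hence \eqref{four}--\eqref{w} give
\[
y_j=\sum_{\alpha+t+\beta=j}\frac{\rho_t\,w_{\alpha,\beta}}{\varphi_\alpha\varphi_\beta}\;
q^{(N-\sigma)(\alpha+t)-j^2-\alpha^2+\alpha\beta-\alpha t+t\beta}.
\]
Insert this in \eqref{mob}, with $j=m-d$, $g_d=q^{d^2}\varphi_d$ and $\ell=\beta+d$. The total exponent of $q$ becomes
\[
(2c-\sigma)(m-\ell)+mt+\alpha\ell-\tfrac12\ell(\ell+1)-\tfrac12\beta(\beta-1).
\]
Therefore
\begin{equation}\label{exact}
q^{-m(2c-\sigma)}x_m=\sum_{t+\alpha+\ell=m}q^{mt}\rho_t\;q^{-\ell(2c-\sigma)}\,\theta_{\alpha,\ell},
\end{equation}
where
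\[
\theta_{\alpha,\ell}\doteq\frac{q^{\alpha\ell-\ell(\ell+1)/2}}{\varphi_\alpha}\sum_{\beta=0}^\ell\frac{(-1)^{\ell-\beta}\,q^{-\beta(\beta-1)/2}}{\varphi_\beta\,\varphi_{\ell-\beta}}\,w_{\alpha,\beta}.
\]
The term with $t=\ell=0$ equals $1/\varphi_m$. We bound the others.

\medskip\noindent$\bullet$ [The coefficients $\theta_{\alpha,\ell}$ are bounded.]
For $\alpha=0$ only $\beta=0$ contributes, and the claim is clear. For $\alpha\ge1$ we have $w_{\alpha,\beta}=\Psi(q^{\beta-\alpha})/\Psi(q^{-\alpha})$, where
\[
\Psi(x)\doteq\prod_{i\ge0}(1-xq^{-i})(1-xq^{-i-1})=\sum_{k\ge0}\Psi_kx^k,\qquad\Psi(q^{-\alpha})\ge\tfrac1{16}.
\]
Euler's expansion $\prod_{i\ge0}(1-xq^{-i})=\sum_i(-x)^iq^{-i(i-1)/2}/\varphi_i$ gives
\[
|\Psi_k|\le16\sum_{i+l=k}q^{-(k^2-1+(i-l+1)^2)/4}=O\big(q^{-\lfloor k^2/4\rfloor}\big).
\]
By the Gaussian binomial theorem,
\[
\sum_{\beta=0}^\ell\frac{(-1)^\beta q^{-\beta(\beta-1)/2}}{\varphi_\beta\,\varphi_{\ell-\beta}}\,q^{k\beta}=\frac1{\varphi_\ell}\prod_{i=0}^{\ell-1}(1-q^{k-i}).
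\]
The product vanishes for $k<\ell$, and has modulus at most $q^{k\ell-\ell(\ell-1)/2}$ for $k\ge\ell$. Consequently
\begin{equation}\label{theta}
|\theta_{\alpha,\ell}|=O\Big(\sum_{k\ge\ell}q^{-\alpha(k-\ell)-\lfloor(k-2\ell)^2/4\rfloor}\Big)=O(1).
\end{equation}

\medskip\noindent$\bullet$ [The regular part.]
Let $R$ be regular of size $t$. The two halves of $Z$ contribute complex conjugate factors to $\omega(R)$, each with polar form $R_0\otimes G+R_1\otimes H$. To bound the corank of this matrix, put $G^{-1}H$ in Jordan form over $\bar\F$. A Jordan block of size $e$ at $\lambda$ contributes the kernel of $R(z)$ on $(\bar\F[z]/(z-\lambda)^e)^t$. By the Smith form, that kernel has dimension at most the order of $\det R(z)$ at $\lambda$. There are at most $\nu$ blocks at each $\lambda$, and $\deg\det R\le t$, so the corank is at most $\nu t$.

Now (F2) gives $0\le\omega(R)\le q^{-(m+c-\nu)t}$. There are at most $q^{t^2+t}$ pencils $R$, whence
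\[
0\le q^{mt}\rho_t\le4q^{-(c-\nu-1)t}.
\]
Together with \eqref{theta}, this bounds the remaining terms of \eqref{exact} by geometric series in $t$ and $\ell$, and proves \eqref{goal}.
\end{proof}

\subsection{The case of odd characteristic}

The next lemma holds for every $q$.

\begin{lem}[Perturbation of an admissible form]\label{lemFb}
Let $(G,H)$ be an admissible pair with $G$ nondegenerate and multiplicity at most $\nu$. Let $\xi_i,\xi'_i$, $1\le i\le c$, be independent uniform linear forms. Then
\[
H'\doteq H+\sum_{i=1}^c(\xi_i\otimes\xi'_i+\xi'_i\otimes\xi_i)
\]
is $O(q^{(\nu+1-c)/2})$-generic in the space of admissible forms, for the isometries of $G$.
\end{lem}

\begin{proof}
Let $\mathcal Y=\bigcap_i\ker\xi_i$, of codimension $c-\kappa$. Given the $\xi_i$, the perturbation is uniform among the admissible forms vanishing on $\mathcal Y\times\mathcal Y$. If $\mathcal Y=0$, then $H'$ is uniform.

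Otherwise condition on $\kappa$, and let $X$ be a uniform basis of $\mathcal Y$. It is a uniform matrix of full column rank. For each possible value $\Gamma$ of $X\T GX$, fix one matrix $X_\Gamma$ of full column rank giving that value. Witt's extension theorem provides an isometry $\Phi$, depending only on $X$, with $\Phi X_\Gamma=X$. Given $X$ and the $\xi_i$, the form $H'\circ\Phi$ is uniform among the admissible forms whose Gram matrix on $X_\Gamma$ is $X\T HX$. Its distance from uniform is therefore at most twice that of the pair $(\Gamma,X\T HX)$. By Theorem \ref{thRes} this is $O(q^{(\nu+1-c+\kappa)/2})$. Average over $\kappa$ using (F3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thGen} for odd $q$]
A uniform vector $u\in\F^n$ defines a uniform linear form $x\mapsto u\T Ax$ on $E$. The pair $(\ip\cdot\cdot,H_B)$ has multiplicity $\nu(A,B)$. Apply Lemma \ref{lemFb} to \eqref{Modd}.
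\end{proof}

\subsection{The case of characteristic two}

Here Lemma \ref{lemFb} concerns alternating forms. The additional terms of \eqref{Meven} bridge the gap to symmetric forms.

\begin{proof}[Proof of Theorem \ref{thGen} for even $q$]
The matrix $B_0\doteq L\T(B+a'(a')\T)L$ is alternating and annihilates $a$. Also $\rank(B_0-B)\le3$, which gives the rank bound. Let $\mathcal A$ be the space of alternating forms on $E$ having $\chi$ in their radical. Then
\[
H_M=H_{B_0}+\Delta_1+\Delta_2+\Delta_3 .
\]
Here $\Delta_1,\Delta_2\in\mathcal A$ come from the first and last $c$ columns of $U$ and $V$. They are built as in Lemma \ref{lemFb}, from linear forms that are uniform among those vanishing at $\chi$. The form $\Delta_3$ comes from $u,v,w$. The $\Delta_i$ are independent, and their laws are invariant under isometries, since these fix $\chi$.

If $\ip\chi\chi\ne0$, put $E'=\chi^\perp$. If $\ip\chi\chi=0$, choose $e$ with $\ip\chi e=1$ and put $E'=\{\chi,e\}^\perp$. In both cases $\ip\cdot\cdot$ is nondegenerate and alternating on $E'$. The restriction of $(\ip\cdot\cdot,H_{B_0})$ to $E'$ has multiplicity at most $\nu(A,B)+5$. Apply Lemma \ref{lemFb} on $E'$, and extend the resulting isometry by the identity on $E'^\perp$. This transforms $H_{B_0}+\Delta_1$ into a form $H\in\mathcal A$ whose restriction to $E'$ is within $\eta=O(q^{(\nu(A,B)+6-c)/2})$ of uniform. At a cost $\eta$, we assume that the restriction is exactly uniform.

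\medskip\noindent$\bullet$ [The case $\ip\chi\chi\neq0$.]
Restriction to $E'$ identifies $\mathcal A$ with the alternating forms on $E'$. So $H$ and $H+\Delta_2$ are uniform on $\mathcal A$.

\medskip\noindent$\bullet$ [The case $\ip\chi\chi=0$.]
An element of $\mathcal A$ is now given by its restriction to $E'$ and by the linear form $H(e,\cdot)$ on $E'$. For $x\in E'$, the map
\[
\chi\mapsto\chi,\qquad e\mapsto e+x,\qquad y\mapsto y+\ip xy\chi\quad(y\in E')
\]
is an isometry. It preserves $H|_{E'}$ and adds $H(x,\cdot)$ to $H(e,\cdot)$. Apply it with an independent uniform $x$. The law of $H$ then has density at most $q^{\corank H|_{E'}}$ with respect to the uniform law on $\mathcal A$.

The expected size of the kernel of a uniform alternating matrix is at most $1+q$. By (F1), the squared moduli of the nontrivial Fourier coefficients of $H$ therefore sum to at most $q$. Adding $\Delta_2$ multiplies the coefficient at an alternating matrix $\Lambda\ne0$ by $q^{-c\rank\Lambda}\le q^{-2c}$. Thus $H+\Delta_2$ is within $q^{1/2-2c}$ of uniform on $\mathcal A$.

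\medskip\noindent$\bullet$ [Conclusion.]
The linear form defined by $u$ takes the value $1$ at $\chi$. Hence adding the term coming from $uw\T+wu\T$ to a uniform element of $\mathcal A$ gives a uniform alternating form on $E$. Finally, every symmetric form is uniquely the sum of an alternating form and a form $\xi\otimes\xi$. So the term coming from $vv\T$ makes the result uniform among all symmetric forms.
\end{proof}

\subsection{Arbitrary multiplicities}

Large multiplicities are removed by a sparse base matrix. The schedule of densities below follows Wiedemann's idea \cite{Wie86}; see also \cite{Ebe16}.

\begin{cor}[A preconditioner for every matrix]\label{corAll}
For $0<\varepsilon<1/2$ there is an $\varepsilon$-generic matrix $M$ whose construction uses only $n$, $q$, $\varepsilon$ and, for even $q$, the diagonal of $A$. Its expected storage, and the expected number of operations needed to apply it to a vector, are $O(n\log n\log(n/\varepsilon))$.
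\end{cor}

\begin{proof}
Put $\lambda=\ln(2n^2/\varepsilon)$ and $j_0=\lceil2\lambda\rceil$. Let $B=I+\sum_{j=j_0}^{n-1}s_js_j\T$, where all entries of the vectors $s_j$ are independent, those of $s_j$ being $1$ with probability $\lambda/j\le1/2$ and $0$ otherwise. The expected number of nonzero entries in the $s_j$ is $O(n\lambda\log n)$.

Add the terms in order of decreasing $j$. Suppose that the current matrix $B'$ has $\nu(A,B')\le j+1$ before $s_j$ is added; this is true initially. At most $n$ values of $z$ give a form $H_{B'}-z\ip\cdot\cdot$ of corank at least $j$. For each of them, the image of its radical under $A$ is a subspace of $\bar\F^n$ of dimension at least $j$. By considering an echelon basis, orthogonality of $s_j$ to this subspace prescribes at least $j$ entries of $s_j$ in terms of the others. It thus has probability at most $(1-\lambda/j)^j\le e^{-\lambda}$.

When $s_j$ is not orthogonal to the subspace, adding $s_js_j\T$ lowers the corank by one. At the remaining values of $z$ the corank rises by at most one. So the multiplicity becomes at most $j$, except with probability $ne^{-\lambda}$. Hence $\nu(A,B)\le j_0$ except with probability $\varepsilon/2$. Apply Theorem \ref{thGen} with $c=j_0+O(\log(1/\varepsilon))$.
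\end{proof}

\section{Computational complexity}\label{se4}

By MacWilliams' count \cite{Mac69}, a uniform symmetric $s\times s$ matrix has corank $j$ with probability
\[
\pi_s(j)=q^{-j(j+1)/2}\,\frac{\varphi_s}{\varphi_j\varphi_{s-j}}\prod_{i\le s-j,\ i\text{ odd}}(1-q^{-i}).
\]
Let $\pi$ be the limit of this law as $s\to\infty$. Euler's identities give
\[
\sum_j\pi(j)x^j=\prod_{i\ge1}\frac{q^i+x}{q^i+1}.
\]
So $\pi$ has the mean $\gamma_q$ of \eqref{gamma} and variance less than $1$. Moreover $\sum_j\pi(j)q^j=2$ and $\sum_j\pi(j)q^{2j}=2(q+1)$. Since $\pi_s(j)\ge\pi(j)(1-2q^{j-s-1})$ for all $j$, the distance between $\pi_s$ and $\pi$ is at most $4q^{-s-1}$.

\begin{thm}[Convergence and iteration count]\label{thMain}
Let $A$ be symmetric of rank $r$, with a nonzero diagonal entry if $q$ is even. Let $M$ be $\varepsilon$-generic, for instance as in Corollary \ref{corAll}, and let $D_0\in\F^{n\times p}$ be uniform and independent of $M$. The run of Algorithm 1 can be coupled with independent variables $\mu_0,\mu_1,\dots$ of law $\pi$ so that, except with probability
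\begin{equation}\label{fail}
\varepsilon+O\Big(\frac rp\,q^{-p}+q^{3-p/2}\Big),
\end{equation}
\begin{itemize}
\item the run is regular, so that every agent obtains a solution of $Ax=b$;
\item $\corank T_k=\mu_k$ for all $k<K-20$.
\end{itemize}
For each $\tau\ge1$, except with additional probability $\tau^{-2}$,
\begin{equation}\label{count}
K=\frac r{p-\gamma_q}+O\big(1+\tau\sqrt{r/p^3}\big).
\end{equation}
\end{thm}

In the language of cooperation, singular pivots cost on average $\gamma_q<1$ agents per iteration, however many agents there are.

\begin{proof}
In the analysis we ignore the stopping test, and follow the process until $r_k=0$ or a breakdown occurs.

\medskip\noindent$\bullet$ [Fresh columns are uniform.]
For an isometry $\Phi$, replacing $(H_M,D_0)$ by $(H_M\circ\Phi,\Phi^{-1}D_0)$ replaces each $D_k$ by $\Phi^{-1}D_k$. It changes neither the $T_k$ nor the occurrence of a breakdown, and the new initial block is again uniform and independent. At a cost $\varepsilon$, we may thus assume that $H=H_M$ is a uniform symmetric form on $E$.

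The history up to the formation of $D_k$ involves $H$ only through $H(W_i,\cdot)$ for $i<k$. We claim that, given these data, $H$ is uniform on $E_k\times E_k$. If this holds at $k$, the three blocks of $H$ for the decomposition $E_k=\Span W_k\oplus E_{k+1}$ are independent and uniform, so it holds at $k+1$.

For a column $w$ of $W_k$, the projection of $MAw$ on $E_{k+1}$ is the vector representing the linear form $H(w,\cdot)$ on $E_{k+1}$. By Theorem \ref{thAlg}, \emph{the fresh columns of each $D_k$ are therefore independent and uniform in $E_k$, given the earlier blocks}. The held columns span a totally isotropic subspace determined by the earlier blocks. Let $h_k$ be its dimension, and $f_k$ the number of fresh columns. A union bound over the lines of this subspace gives
\begin{equation}\label{brk}
\Pr(\text{breakdown at }k\mid\text{past})\le\frac{q^{h_k-f_k}}{q-1}.
\end{equation}

\medskip\noindent$\bullet$ [Iterations with $r_k\ge5p$.]
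For even $q$, let $\chi_k$ be the projection of $\chi$ on $E_k$; for odd $q$, omit $\chi_k$ in what follows. Suppose that $\chi_k$ and the $m$ held columns are linearly independent, as is the case for $k=0$.

Draw the fresh columns one at a time. A new column $x$ lies in the span of $\chi_k$ and the preceding columns with probability at most $q^{p-r_k}$. As long as those vectors are independent, the products of $x$ with them are uniform. For even $q$, it follows that $\ip xx=\ip{\chi_k}x^2$ is uniform and independent of the products with the preceding columns. For odd $q$, every character involving $\ip xx$ has mean of modulus at most $q^{-r_k/2}$, by (F2). So (F1) gives the same conclusion within $q^{(p-r_k)/2}$.

Hence, up to an error $2p\,q^{(p-r_k)/2}$, the vector $\chi_k$ and the columns of $D_k$ are independent, and
\begin{equation}\label{ideal}
T_k=\begin{pmatrix}0&C_1\\C_1\T&C_2\end{pmatrix},
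\end{equation}
where $C_1\in\F^{m\times(p-m)}$ is uniform and $C_2$ is an independent uniform symmetric matrix. Projection along $W_k$ then preserves the independence required at the next iteration.

Breakdown means $\rank C_1<m$. Otherwise the corank of $T_k$ is that of $C_2$ restricted to $\ker C_1$, and has law $\pi_{p-2m}$. We can couple it to a variable $\mu_k$ of law $\pi$, independent of the past, with failure probability at most $4q^{2m-p-1}$. While the coupling holds, $m=\mu_{k-1}$ (and $m=0$ for $k=0$). Since $\Ex q^{2\mu_{k-1}}=2(q+1)$, this failure probability and \eqref{brk} contribute $O(q^{-p})$ for each $k$.

As long as nothing fails, every held column is selected, so two consecutive iterations lower $r_k$ by at least $p$. The first index $K_0$ with $r_{K_0}<5p$ thus satisfies $K_0\le2r/p$, and the errors $2p\,q^{(p-r_k)/2}$ sum to $O(q^{-p})$. In total, except with probability $O((1+r/p)q^{-p})$, the coranks equal $\mu_k$ for $k<K_0$, the held columns of $D_{K_0}$ are independent, and there is no breakdown at any $k\le K_0$.

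\medskip\noindent$\bullet$ [The last iterations.]
Put $p_k\doteq f_k+h_k$, so that $p_{K_0}=p$. Consider an iteration without breakdown, and condition on the products between held and fresh columns. After an invertible recombination of the fresh columns, $h_k$ of them are dual to a basis of the held subspace. Together with it they span a nondegenerate space $\mathcal P$ of dimension $2h_k$. The other $p_k-2h_k$ project to independent uniform vectors of $\mathcal P^\perp\subset E_k$.

Let $\mathcal L$ be the span of these projections, and $\kappa$ the dimension of their space of relations. Then $\Span D_k=\mathcal P\oplus\mathcal L$. If $\mathcal L=\mathcal P^\perp$, then $r_{k+1}=0$. In all cases $h_{k+1}$ is the dimension of the radical of $\mathcal L$, and
\begin{equation}\label{end}
f_{k+1}=2h_k+\dim\mathcal L-h_{k+1},\qquad p_{k+1}=p_k-\kappa,\qquad f_k+f_{k+1}\ge p_k .
\end{equation}
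By (F3) and Markov's inequality, the probability of reaching iteration $K_0+j$ with $r_{K_0+j}>0$ and $p_{K_0+j}\le p/2$ is at most $2^jq^{-p/2}$.

Given its dimension $l$, the space $\mathcal L$ is uniform in $\mathcal P^\perp$. Put $s=\dim\mathcal P^\perp$. A fixed totally isotropic subspace $\mathcal J$ of dimension $j$ satisfies $\mathcal J\subset\mathcal L\subset\mathcal J^\perp$ with probability at most
\[
4q^{(l-j)(s-l-j)-l(s-l)}=4q^{j^2-js}.
\]
For $j=0,1,2$, the number of pairs of vectors spanning such a subspace is at most $1$, $(q+1)q^s$ and $q^{2s-1}$ respectively. Counting pairs in the radical gives $\Ex q^{2h_{k+1}}=O(q^3)$. By \eqref{brk}, a breakdown at $k+1$ with $p_{k+1}>p/2$ has probability $O(q^{3-p/2})$.

Finally, $|S_k|=f_{k+1}$. By \eqref{end}, twenty iterations with $p_k>p/2$ and no breakdown would lower $r_k$ by more than $5p$. So, except with probability $O(q^{3-p/2})$, the run is regular and $K\le K_0+20$. This proves both points with the bound \eqref{fail}.

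\medskip\noindent$\bullet$ [The count.]
By Kolmogorov's inequality, $|\sum_{i<k}(\mu_i-\gamma_q)|\le\tau\sqrt{2r/p}$ for all $k\le2r/p$, except with probability $\tau^{-2}$. When the coupling holds, $r-5p<\sum_{i<K_0}(p-\mu_i)\le r$. Since $p-\gamma_q>p/5$, estimate \eqref{count} follows.
\end{proof}

\begin{cor}[Number of agents required]\label{corP}
Under the hypotheses of Theorem \ref{thMain}:
\begin{itemize}
\item if $q^p\ge r$, the run is regular with probability at least $1-\varepsilon-O(1/p)$;
\item for every $p$, the run is regular with probability at most $\varepsilon+O(q^{-p})+\exp\big(-rq^{-p}/(8p)\big)$.
\end{itemize}
In particular, as $p\to\infty$ and $\varepsilon\to0$, the probability of a regular run tends to $1$ if and only if $rq^{-p}/p\to0$.
\end{cor}

\begin{proof}
The first point follows from \eqref{fail}. For the second, at a cost $\varepsilon+O(q^{-p})$ we may assume \eqref{ideal} for as long as $r_k\ge5p$ and no breakdown has occurred. Without breakdown, this covers at least $r/p-5$ iterations.

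Suppose that $m$ columns are held. If $2m>p$, breakdown is certain. If $2m=p$ and there is no breakdown, no column is held next. If $2m<p$ and there is no breakdown, exactly one column is held next with probability $\pi_{p-2m}(1)\ge0.4/q$. With one held column, breakdown has probability $q^{1-p}$. So each group of three iterations contains a breakdown with conditional probability at least $0.4\,q^{-p}$, and there are at least $r/(3p)-3$ disjoint groups.
\end{proof}

\section{Concluding Remarks}\label{se5}

With a random start and the preconditioner of Corollary \ref{corAll}, Montgomery's method behaves as predicted over every finite field. Its rank defects are independent up to the stated error, it takes about $r/(p-\gamma_q)$ iterations, and about $\log_q r$ agents are necessary and sufficient to avoid breakdown. The necessity refers to Algorithm 1, and not to variants such as \cite{Tho16} that can continue after a breakdown. The implied constants have not been optimized. We do not improve the order of complexity already proved for block Wiedemann methods.

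The results do not cover the choice $M=I$. When $\nu(A,I)$ is bounded, Theorem \ref{thGen} brings $M$ within rank $O(\log(1/\varepsilon))$ of the identity. Whether this last perturbation can be omitted, for instance for matrices with a squarefree characteristic polynomial, remains open.

\begin{thebibliography}{99}

\bibitem{Bel24} P. Belmans, J. Bose, S. Frei, B. Gould, J. Hotchkiss, A. Lamarche, J. Petok, C. Rodriguez Avila and S. Shah. On decompositions for Fano schemes of intersections of two quadrics. arXiv:2403.12517, 2024.

\bibitem{BBNP12} A. Bhaya, P.-A. Bliman, G. Niedu and F. Pazos. A cooperative conjugate gradient method for linear systems permitting multithread implementation of low complexity. arXiv:1204.0069, 2012.

\bibitem{CVX17} T.-H. Chen, K. Vilonen and T. Xue. On the cohomology of Fano varieties and the Springer correspondence. \emph{Adv. Math.} 318, 2017.

\bibitem{Cop93} D. Coppersmith. Solving linear equations over GF(2): block Lanczos algorithm. \emph{Linear Algebra Appl.} 192:33--60, 1993.

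\bibitem{Ebe04} W. Eberly. Reliable Krylov-based algorithms for matrix null space and rank. In \emph{Proc. ISSAC}, 2004.

\bibitem{Ebe16} W. Eberly. Black box linear algebra: extending Wiedemann's analysis of a sparse matrix preconditioner for computations over small fields. arXiv:1607.04514, 2016.

\bibitem{EK97} W. Eberly and E. Kaltofen. On randomized Lanczos algorithms. In \emph{Proc. ISSAC}, 176--183, 1997.

\bibitem{HE05} B. Hovinen and W. Eberly. A reliable block Lanczos algorithm over small finite fields. In \emph{Proc. ISSAC}, 2005.

\bibitem{Kal95} E. Kaltofen. Analysis of Coppersmith's block Wiedemann algorithm for the parallel solution of sparse linear systems. \emph{Math. Comp.} 64:777--806, 1995.

\bibitem{KP89} M. Koci\c{e}cki and K. M. Przy{\l}uski. On the number of controllable linear systems over a finite field. \emph{Linear Algebra Appl.} 122--124:115--122, 1989.

\bibitem{Mac69} J. MacWilliams. Orthogonal matrices over finite fields. \emph{Amer. Math. Monthly} 76:152--164, 1969.

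\bibitem{Mon95} P. L. Montgomery. A block Lanczos algorithm for finding dependencies over GF(2). In \emph{EUROCRYPT '95}, LNCS 921, 106--120, 1995.

\bibitem{OL80} D. P. O'Leary. The block conjugate gradient algorithm and related methods. \emph{Linear Algebra Appl.} 29:293--322, 1980.

\bibitem{Rei72} M. Reid. \emph{The complete intersection of two or more quadrics}. PhD thesis, Cambridge, 1972.

\bibitem{Sch76} R. Scharlau. Paare alternierender Formen. \emph{Math. Z.} 147:13--19, 1976.

\bibitem{Tho16} E. Thom\'e. A modified block Lanczos algorithm with fewer vectors. arXiv:1604.02277, 2016.

\bibitem{Vil97} G. Villard. Further analysis of Coppersmith's block Wiedemann algorithm for the solution of sparse linear systems. In \emph{Proc. ISSAC}, 1997.

\bibitem{Vil00} G. Villard. Computing the Frobenius normal form of a sparse matrix. In \emph{Proc. CASC}, 2000.

\bibitem{Wat76} W. C. Waterhouse. Pairs of quadratic forms. \emph{Invent. Math.} 37:157--164, 1976.

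\bibitem{Wie86} D. H. Wiedemann. Solving sparse linear equations over finite fields. \emph{IEEE Trans. Inform. Theory} 32:54--62, 1986.

\bibitem{Won67} W. M. Wonham. On pole assignment in multi-input controllable linear systems. \emph{IEEE Trans. Automat. Control} 12:660--665, 1967.

\end{thebibliography}

\end{document}
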